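# Few kinks, few rounds: communication bounds for a quadratic plus $k$ ridge functions

Claude

*Autonomous unpublished manuscript*

## Abstract

On a quadratic objective, $M$ devices obtain a linear speedup with one communication. Sadchikov, Beznosikov and Gasnikov extend the analysis of Local SGD to a quadratic plus a convex $\varepsilon L$-smooth remainder. We ask how far any algorithm can improve on this when the remainder is a sum of $k$ unknown convex ridge functions. We assume identical data, bounded variance, condition number $\kappa$ and arbitrary dimension.

If $k$ is a sufficiently large polynomial in $M$ and $\varepsilon\kappa$, no randomized algorithm beats one device by more than a constant in fewer than $\sqrt{\varepsilon\kappa}$ rounds, up to a logarithmic factor. In contrast, $O(\log\log M)$ rounds of $\tilde\Omega(\kappa)$ local steps always give a speedup of $M/\mathrm{poly}(k,\varepsilon\kappa,\log\log M)$. For $\varepsilon\kappa\ge2$, a linear speedup needs $\Omega(\log\log M)$ rounds even when $k=1$. The upper bound allows unrestricted queries and computation, and the polynomial degrees in the two bounds do not match.

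## 1 Introduction

### 1.1 General Words

Local methods work well on quadratics because a linear gradient commutes with averaging. Sadchikov, Beznosikov and Gasnikov, whose manuscript we call SBG, write the objective as a quadratic plus a convex remainder. They multiply the communication term in the rate of Local SGD by the relative smoothness $\varepsilon$ of the remainder.

Their three examples are the log-cosh loss, the regularized logistic loss, and a piecewise quadratic function with one kink. In a learning problem such losses are applied to linear forms and summed, so the remainder is a sum of *ridge functions* $\ell_i(\langle a_i,x\rangle)$. We show that the number of terms, which $\varepsilon$ does not record, can decide whether a polynomial speedup takes a constant or a polynomial number of rounds.

### 1.2 Problem Formulation

There are $M$ devices minimizing a $\mu$-strongly convex, $L$-smooth function

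$$F(x)=Q(x)+\sum_{i=1}^k\ell_i(\langle a_i,x\rangle),\qquad x\in\mathbb R^d. \tag{1}$$

The quadratic $Q$, the directions $a_i$ and the links $\ell_i$ are unknown. Section 3 lists the assumptions.

In each of $R$ rounds, every device makes $H$ sequential stochastic gradient queries. We write $T=RH$. A query may be any point of $\mathbb R^d$. It may depend on shared randomness, on all answers from earlier rounds, and on the device's own earlier answers. The output $\hat x$ may depend on everything.

We measure performance by the **minimax slowdown**

$$\omega=\frac{\mu^2MT}{\sigma^2}\ \inf_{\text{algorithms}}\ \sup_{d,\,F,\,\text{oracle}}\mathbb E\|\hat x-x_*\|^2 .$$

The speedup is $M/\omega$. Thus $\omega=O(1)$ is a linear speedup, and $\omega\asymp M$ is the rate of one device.

Our upper bound uses the following method. Its parameters are given in Lemma 6.

**Algorithm 1** Learning the remainder

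```
Round 1: every device runs SGD; z is a robust median of the results.
Repeat, in coordinates centered at z and scaled to the current error:
    Let P(u) = F(su)/s² for a very large s.
    Round A: estimate ∇F − ∇P at Cauchy-distributed points
             and fit a subspace V of dimension at most k.
    Round B: estimate ∇F − ∇P at Cauchy-distributed points of V
             and fit a sum of k ridge terms.
    Round C: one device runs gradient descent on ∇P plus the fit,
             and z moves to the result.
```

### 1.3 Related Work

Woodworth et al. (2020) showed that the communication frequency is irrelevant for quadratics. Yuan and Ma (2020) treat objectives with a Lipschitz Hessian. SBG and its later version (Sadchikov et al., 2024) use $\varepsilon$ instead. The lower bounds of Glasgow et al. (2022) and Patel et al. (2026) concern Local SGD itself.

The closest work is Woodworth et al. (2021). For general smooth convex objectives, they prove that the better of minibatch and single-device accelerated SGD is optimal up to $\log^2M$. Theorem 1 uses their chain construction and their Bernoulli oracle, which follows Arjevani et al. (2023). Novoselov et al. (2026) use related masking under interpolation.

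The chain is itself a short ridge sum. By Theorem 3, such a function cannot be hard for all algorithms when $M$ is large, so distant queries must be neutralized. General convex functions allow a wall for this purpose, as in Bubeck et al. (2019). Our new step is to do it within the class (1). Theorem 2 adapts the nested-scale argument of Duchi et al. (2018) for non-adaptive batches to devices that take local steps.

On the algorithmic side, Bullins et al. (2021) save communication using Hessian-vector products, while we use only gradients. Correcting a locally available model is the idea of Shamir et al. (2014). Recovering a relevant subspace from gradients appears in Fornasier et al. (2012). Chen et al. (2021) learn shallow ReLU networks from queries in Gaussian mean square, whereas we need uniform approximation and arbitrary links.

**Table 1: Bounds on the slowdown**

| Reference | Remainder | Algorithms | Bound |
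|---|---|---|---|
| Woodworth et al. (2020) | none | Local SGD | $\omega=O(1)$ with $R=1$ |
| SBG | any | Local SGD | $\omega=\tilde O(1+\varepsilon\kappa M/R)$ |
| Theorem 1 | $\mathrm{poly}(M,R)$ Huber terms | all | $\omega=\Omega(M)$ if $R\ln(2MR)\lesssim\sqrt{\varepsilon\kappa}$ |
| Theorem 2 | one ridge term | all | $\omega=\Omega(M^{4^{-R}/2})$ if $\varepsilon\kappa\ge2$ |
| Theorem 3 | $k$ ridge terms | Algorithm 1 | $\omega\lesssim R\,\big(\mathrm{poly}(k,\varepsilon\kappa)+M^{0.99^{\lfloor(R-1)/3\rfloor}}\big)$ |

- The first two rows assume $T=\tilde\Omega(\kappa)$, and the last assumes $H=\tilde\Omega(\kappa)$.
- The lower bounds assume that the initial distance may be as large as $\sigma/(\mu\sqrt H)$.

### 1.4 Specifics of the Ridge Case

The rescaled function $P(u)=F(su)/s^2$ has the same quadratic form as $F$, and its gradient noise is $s$ times smaller. Each device therefore has almost exact access to $P$. The difference $F-P$ is an affine function plus $k$ ridge terms, and only this difference has to be learned jointly.

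A general smooth function can hide a bump where no random query will find it. Lemma 3 shows that a short ridge sum cannot, in any dimension and however close its directions are. Lemma 4 shows that a polynomially longer sum can.

## 2 Contributions

a) We prove lower bounds for objectives of the form (1) that hold against all randomized algorithms.

b) We show that the barrier of $\sqrt{\varepsilon\kappa}$ rounds for obtaining any speedup disappears once $M$ exceeds a fixed polynomial in $k$ and $1+\varepsilon\kappa$.

Assumptions 1–3 hold throughout. We write $\kappa=L/\mu$ and $\chi=1+\varepsilon\kappa$. The letters $c,C$ denote positive absolute constants.

**Theorem 1.** Let $D\ge\sigma/(\mu\sqrt H)$ and $1\le W\le M$. If

$$k\ge(2WR)^C\qquad\text{and}\qquad\varepsilon\kappa\ge CR^2\ln^2(2WR),$$

then $\omega\ge cW$. In the hard instances, $Q$ has Hessian $\mu I$ and every link is a Huber function.

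**Theorem 2.** Let $D\ge\sigma/(\mu\sqrt H)$, $k\ge1$ and $\varepsilon\kappa\ge2$. Then $\omega\ge c\,M^{4^{-R}/2}$.

**Theorem 3.** If $H\ge C\kappa\ln(2M+\mu LD^2/\sigma^2)$, then Algorithm 1 satisfies, in every dimension,

$$\mathbb E\|\hat x-x_*\|^2\le C\Big((2k\chi)^C+M^{0.99^{\lfloor(R-1)/3\rfloor}}\Big)\frac{\sigma^2}{\mu^2MH}.$$

In the corollaries, $D$ and $H$ satisfy the conditions of all three theorems.

**Corollary 1 (many terms against few).** Let $\varepsilon\kappa=M^\alpha$, where $\alpha\in(0,1]$ is fixed and $M$ is large.

- If $k\ge M^C$, the speedup is $O(1)$ for every $R\le cM^{\alpha/2}/\ln M$.
- If $k\le M^\alpha$, then $O(\ln(2/\alpha))$ rounds give a speedup of $M^{1-O(\alpha)}$.

**Corollary 2 (the price of $k$ terms).** Suppose that $2\le k\le M$, that $C\ln\ln(16M)\le R\le k^c$, and that $CR^2\ln^2k\le\varepsilon\kappa\le k$. Then $ck^c\le\omega\le k^C$.

**Corollary 3 (linear speedup).** We have $\omega\le C$ whenever

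$$R\ge C\big(\ln\ln(16M)+\sqrt\kappa\,\ln(2k\kappa)\big).$$

Conversely, fix $\omega_0$, and let $\varepsilon\kappa\ge2$, $k\ge\kappa^C$ and $M$ be large. Then $\omega\le\omega_0$ requires

$$R\ge c(\omega_0)\Big(\ln\ln M+\frac{\sqrt{\varepsilon\kappa}}{\ln(\varepsilon\kappa)}\Big).$$

## 3 Settings

**Assumption 1.** $F$ is $\mu$-strongly convex and $L$-smooth, with $\mu>0$ and $\|x_*\|\le D$.

**Assumption 2.** Each query uses a fresh independent sample. The answer has mean $\nabla F(x)$ and variance at most $\sigma^2$, where $\sigma>0$.

This is the case $\rho=0$ of the noise condition in SBG. Our lower bounds therefore also hold under their condition for every $\rho\ge0$.

**Assumption 3.** $F$ has the form (1) with $k\ge1$. The quadratic $Q$ and all links $\ell_i$ are convex, and $\|a_i\|=1$. The remainder $F-Q$ is $\varepsilon L$-smooth, with $\varepsilon\le1$.

Algorithms know the parameters in these assumptions.

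**Statement 1.** Each $\ell_i$ is $\varepsilon L$-smooth.

*Proof.* The function $\varepsilon Lt^2/2-\ell_i(t)$ is convex. It is the sum of the convex function $\varepsilon Lt^2/2-(F-Q)(ta_i)$ and the other ridge terms restricted to the line $ta_i$. ∎

## 4 Discussion

The bound of SBG gives a linear speedup, up to logarithms, after about $\varepsilon\kappa M$ rounds. By Theorem 1, no change of algorithm can reduce this below about $\sqrt{\varepsilon\kappa}$, even for finite sums of Huber losses. By Theorem 2, the one-round property of quadratics is already lost with one ridge term.

SBG attribute the difficulty of a kink to the fact that $\varepsilon$ does not decay near the minimizer. Theorem 3 requires no such decay and no continuity of the Hessian. At the same $\varepsilon$ and $\kappa$, Corollary 1 separates a constant from a polynomial number of rounds using only $k$.

The results have three limitations.

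- The polynomial degrees are large, and the upper and lower exponents differ.
- We prove that a polynomial loss in $k$ is necessary. We do not know whether the polynomial loss in $\varepsilon\kappa$ is necessary when $k$ is much smaller.
- Algorithm 1 is a result about oracle complexity. It fits by exhaustive search and uses (1) and bounded variance far from the minimizer. We do not claim it for $\rho>0$.

## References

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

B. Bullins, K. K. Patel, O. Shamir, N. Srebro, B. Woodworth. A stochastic Newton algorithm for distributed convex optimization. arXiv:2110.02954, 2021.

S. Chen, A. Klivans, R. Meka. Efficiently learning one hidden layer ReLU networks from queries. *NeurIPS*, 2021.

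J. Duchi, F. Ruan, C. Yun. Minimax bounds on stochastic batched convex optimization. *COLT*, 2018.

M. Fornasier, K. Schnass, J. Vybíral. Learning functions of few arbitrary linear parameters in high dimensions. *Found. Comput. Math.*, 2012.

S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM J. Optim.*, 2012.

M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (Local SGD) and continuous perspective. *AISTATS*, 2022.

D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.

D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.

T. Leinster. The magnitude of metric spaces. *Doc. Math.*, 2013.

K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.

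K. K. Patel, R. Islamov, S. Stich, A. Lucchi, E. Gorbunov, L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

A. Rahimi, B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

A. Sadchikov, A. Beznosikov, A. Gasnikov (SBG). Enhancing the convergence estimation of Local SGD for quadratic-like functions. Manuscript.

A. Sadchikov, S. Chezhegov, A. Beznosikov, A. Gasnikov. Local SGD for near-quadratic problems: improving convergence under unconstrained noise conditions. arXiv:2409.10478, 2024.

O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

B. Woodworth et al. Is Local SGD better than minibatch SGD? arXiv:2002.07839, 2020.

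B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. arXiv:2102.01583, 2021.

H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. arXiv:2006.08950, 2020.

## 5 Proofs

### 5.1 Notation

| Term | Meaning |
|---|---|
| $s_0^2$ | $\sigma^2/(\mu^2MH)$ |
| Cauchy vector $X$ | $Z/\lvert\xi\rvert$, where $Z\sim N(0,I)$ and $\xi\sim N(0,1)$ are independent |
| Ridge field with $m$ terms | $\varphi(u)=\sum_{i=1}^mb_ih_i(\langle a_i,u\rangle)$, where $\lVert a_i\rVert,\lVert b_i\rVert\le1$, each $h_i$ is 1-Lipschitz, and $h_i(0)=0$ |

The projection $\langle v,X\rangle$ is $\|v\|$ times a standard Cauchy variable, so $\mathbb E e^{\mathrm i\langle v,X\rangle}=e^{-\|v\|}$. Other symbols are local to each proof.

### 5.2 Technical lemmas

The first lemma writes a kernel as the probability of sharing a cell of a random partition, as in Rahimi and Recht (2007). In the language of Leinster (2013), it bounds the magnitude of a union of segments.

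**Lemma 1.** Let $\|a_1\|,\dots,\|a_m\|\le1$. Let $f(x)=\sum_jc_je^{\mathrm i\langle y_j,x\rangle}$ be a finite sum whose frequencies $y_j$ lie on the segments $[-\Omega,\Omega]a_i$. Then

$$|f(0)|^2\le(1+2m\Omega)\,\mathbb E|f(X)|^2 .$$

*Proof.* Draw a Poisson number of hyperplanes $\{y:\langle\theta,y\rangle=t\}$, with $\theta$ uniform on the sphere and $t$ uniform on $[-\Omega,\Omega]$. One hyperplane separates two points $y,y'$ of the ball of radius $\Omega$ with probability proportional to $\|y-y'\|$. Choose the intensity so that the number of separating hyperplanes has mean $\|y-y'\|$.

Then $y$ and $y'$ lie in the same cell with probability $e^{-\|y-y'\|}$. Write $c(S)=\sum_{y_j\in S}c_j$ for a cell $S$. We obtain

$$\mathbb E|f(X)|^2=\sum_{j,l}c_j\bar c_l\,e^{-\|y_j-y_l\|}=\mathbb E\sum_S|c(S)|^2 .$$

Let $n$ be the number of cells that meet the segments. All segments contain the origin, so $n$ is at most one plus the total number of times a hyperplane crosses a segment. Hence $\mathbb En\le1+2m\Omega$.

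For every partition,

$$|f(0)|=\Big|\sum_Sc(S)\Big|\le\sqrt n\,\Big(\sum_S|c(S)|^2\Big)^{1/2}.$$

Take expectations and apply the Cauchy–Schwarz inequality. ∎

**Lemma 2.** Let $f(x)=\sum_{i=1}^mq_i(\langle a_i,x\rangle)$, where $\|a_i\|\le1$, $|q_i|\le1$, and each $q_i$ is 2-Lipschitz. Put $\|f\|_2^2=\mathbb Ef(X)^2$. Then $|f(0)|\le Cm\|f\|_2^{1/2}$.

*Proof.* Fix $\Omega\ge1$ and $S>0$. Extend $q_i|_{[-S,S]}$ by reflection to a 2-Lipschitz function of period $4S$. By Jackson's theorem, this extension is uniformly within $C/\Omega$ of a trigonometric polynomial with frequencies in $[-\Omega,\Omega]$. The constant does not depend on $S$.

Replace each $q_i$ by its polynomial, and call the result $\tilde f$. Then

$$|f(0)-\tilde f(0)|\le\frac{Cm}\Omega,\qquad\|f-\tilde f\|_2\le\frac{Cm}\Omega+\frac{2m}{\sqrt S}.$$

The second bound uses $\mathbb P(|\langle a_i,X\rangle|>S)\le1/S$. Apply Lemma 1 to $\tilde f$ and let $S\to\infty$:

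$$|f(0)|\le\frac{Cm}\Omega+\sqrt{3m\Omega}\,\Big(\|f\|_2+\frac{Cm}\Omega\Big).$$

Take $\Omega=m/\|f\|_2\ge1$, or let $\Omega\to\infty$ if $\|f\|_2=0$. ∎

**Lemma 3 (a short ridge sum cannot hide).** Let $\varphi$ be a ridge field with $m$ terms, in any dimension, and let $0<\alpha\le1$. If $\mathbb P(\|\varphi(X)\|>\alpha)\le\alpha$, then

$$\sup_{\|u\|\le1/2}\|\varphi(u)\|\le Cm^{3/2}\alpha^{1/8}.$$

*Proof.* Fix $\|u\|\le1/2$. Given $\xi$, the likelihood ratio of $X+u$ to $X$ has second moment $e^{\xi^2\|u\|^2}$. The mean of this over $\xi$ is at most $\sqrt2$. By Cauchy–Schwarz,

$$\mathbb P(\|\varphi(X+u)\|>\alpha)\le2\sqrt\alpha .$$

For a unit vector $\theta$, put $f(x)=\langle\theta,\varphi(x+u)-\varphi(x)\rangle$. This function satisfies the hypotheses of Lemma 2, and

$$\|f\|_2^2\le4\alpha^2+m^2(\alpha+2\sqrt\alpha)\le7m^2\sqrt\alpha .$$

Since $f(0)=\langle\theta,\varphi(u)\rangle$, Lemma 2 gives the claim. ∎

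For the next lemma, let $\psi$ be the Huber function with $\psi'(t)=\max\{-G,\min\{\lambda t,G\}\}$.

**Lemma 4 (a longer ridge sum can hide).** Let $\beta,\eta\in(0,1/2]$. There is a symmetric family $v_1,\dots,v_n\in\mathbb R^d$ with $n\le Cd/\beta^2$ and $\frac1n\sum_jv_jv_j^\top\preceq\eta^2I$ for which

$$\Phi(a,x)=\frac1n\sum_j\psi'(\langle a+v_j,x\rangle)(a+v_j)$$

has the following properties whenever $\|a\|\le\sqrt2$:

a) $\|\Phi(a,x)\|\le2G$ for all $x$;

b) $\|\Phi(a,x)-\Phi(0,x)\|\le7G\sqrt\beta$ if $|\langle a,x\rangle|\le\beta^2\eta\|x\|/2$.

*Proof.* Draw $n_0=\lceil Cd/\beta^2\rceil$ standard Gaussian vectors $Z_j$. We use two standard facts (Vershynin, 2018), each of which holds with probability at least $3/4$.

- The empirical second moment matrix has norm at most 4.
- Empirical and true probabilities differ by at most $C\sqrt{d/n_0}\le\beta$ uniformly over slabs, which form a class of VC dimension $O(d)$.

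Fix a sample with both properties and take the vectors $\pm\eta Z_j/2$. The matrix bound follows. Moreover, for every $x\ne0$, at most a fraction $3\beta$ of the indices satisfy $|\langle v_j,x\rangle|\le\beta\eta\|x\|$.

For any numbers $c_j$,

$$\Big\|\frac1n\sum_jc_j(a+v_j)\Big\|\le2\Big(\frac1n\sum_jc_j^2\Big)^{1/2}. \tag{2}$$

This proves a).

For b), put $t=\langle a,x\rangle$, $t_j=\langle v_j,x\rangle$ and $b=\beta\eta\|x\|$, so that $|t|\le\beta b/2$. Symmetry gives $\sum_j\psi'(t_j)=0$. Hence the difference in b) is the vector in (2) with $c_j=\psi'(t+t_j)-\psi'(t_j)$.

If $b\le2G/\lambda$, then $|c_j|\le\lambda|t|\le\beta G$ for all $j$.

If $b>2G/\lambda$ and $|t_j|>b$, then $t_j$ and $t+t_j$ lie in the same constant piece of $\psi'$, so $c_j=0$. The other indices have $|c_j|\le2G$. Therefore $\frac1n\sum_jc_j^2\le12\beta G^2$.

In both cases (2) gives b). ∎

### 5.3 Other Lemmas

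The next lemma is the classical median trick; see Hsu and Sabato (2016).

**Lemma 5.** Let $Y_1,\dots,Y_n$ be independent, with $\mathbb E\|Y_i-y\|^2\le v$. From these points one can select $\hat Y$ such that $\mathbb P(\|\hat Y-y\|>6t\sqrt v)\le t^{-n}$ for all $t\ge1$.

*Proof.* Among balls centered at some $Y_i$ that contain more than half of the points, take a smallest one. Let $\hat Y$ be its center. If more than half of the points are within $r$ of $y$, this ball has radius at most $2r$ and contains one of them. Then $\|\hat Y-y\|\le3r$.

For $r=2t\sqrt v$, the condition fails with probability at most $2^n(4t^2)^{-n/2}=t^{-n}$. ∎

**Lemma 6 (one phase).** There is an absolute constant $C_0$ with the following property. Let $(2k\chi)^{C_0}\le A\le1152M$ and $H\ge\kappa\ln A$. From a common point $z$, three rounds produce a point $z'$ with $\|z'-z\|^2\le As_0^2$. If $\|z-x_*\|^2\le As_0^2$, then with probability at least $1-A^{-2}$,

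$$\|z'-x_*\|^2\le A^{0.99}s_0^2 .$$

*Proof.* The inequalities below that compare powers of $A$ with $k$, $\chi$ or constants hold when $C_0$ is large.

**Normalization.** Put $r=\sqrt A\,s_0$ and $f(u)=F(z+4ru)/(16r^2\mu\chi)$. Then:

- $f$ is $1/\chi$-strongly convex and $\kappa/\chi$-smooth, and its minimizer satisfies $\|u_*\|\le1/4$;
- its remainder is 1-smooth, and by Statement 1 so are its links, which we again call $\ell_i$;
- its oracle has variance at most $\nu=MH/(16A)$, and $\nu\ge c$.

Set

$$\eta=A^{-1/7},\qquad n=\lceil\sqrt A\rceil,\qquad\delta=C_1k^{3/2}\eta^{1/8},$$

where $C_1$ is large enough for the two uses of Lemma 3 below. We have $\eta\le\delta\le1/16$.

Choose $s\ge1$ with $s^2\ge H\nu A^3/\delta$. Let $P(u)=f(su)/s^2$ and $g=\nabla f-\nabla P$. The quadratic forms cancel, so

$$g_0(u):=g(u)-g(0)=\sum_{i=1}^ka_ih_i(\langle a_i,u\rangle),\qquad h_i(t)=\ell_i'(t)-\ell_i'(0)-\frac{\ell_i'(st)-\ell_i'(0)}s .$$

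Each $h_i$ is a difference of two nondecreasing 1-Lipschitz functions, so it is 1-Lipschitz. Thus $g_0$ is a ridge field. It is also a 2-Lipschitz gradient map.

**Measurements.** In one round we can estimate $g$ at $0$ and at $n$ prescribed points, each to accuracy $\eta/2$. Indeed, queries at $u$ and $su$ give an unbiased sample of $g(u)$ with variance at most $2\nu$. Apply Lemma 5 with $t=2$ to $\lceil4\log_2A\rceil$ averages, each of $\lceil1152\nu/\eta^2\rceil$ samples.

All these queries are non-adaptive, and their number is at most

$$C\sqrt A\,(\ln A)\,A^{2/7}\,\frac{MH}A\le MH .$$

So they can be divided among the devices. Except with probability $(n+1)A^{-4}$, we learn $g_0$ at all $n$ points to accuracy $\eta$. If a fit requested below does not exist, the phase returns $z$.

**Round A.** Measure $g_0$ at $n$ independent Cauchy vectors in $\mathbb R^d$. Choose a subspace $V$ of dimension at most $k$ that is within $\eta$ of every estimate. The span of the $a_i$ is one such subspace. Let $\Pi$ be the projection onto $V$.

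As $V$ varies, the sets $\{x:\operatorname{dist}(g_0(x),V)>2\eta\}$ form a class of VC dimension at most $k^2+1$. This is because the squared distance is a quadratic form in the $k$ numbers $h_i(\langle a_i,x\rangle)$.

We use the ε-net theorem (Haussler and Welzl, 1987). For a class of VC dimension $v$, a sample of size $C(v\ln(1/\eta)+\ln(1/\beta))/\eta$ meets every set of measure above $\eta$, with probability at least $1-\beta$. The set defined by our $V$ contains no sample point. Hence, except with probability $A^{-3}$,

$$\mathbb P\big(\|(I-\Pi)g_0(X)\|>2\eta\big)\le\eta .$$

Lemma 3 gives $\|(I-\Pi)g_0(u)\|\le\delta$ for all $\|u\|\le1/2$.

Write $g_0=\nabla\Delta$ and $\Gamma(u)=\Delta(u)-\Delta(\Pi u)$. Integrating along the segment from $\Pi u$ to $u$ gives $|\Gamma(u)|\le\delta/2$ for $\|u\|\le1/2$. Also, $\nabla\Gamma$ is 4-Lipschitz. For $\|u\|\le1/4$, a step of length $\sqrt\delta$ along $\nabla\Gamma(u)$ therefore gives $\sqrt\delta\,\|\nabla\Gamma(u)\|\le\delta+2\delta$. That is,

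$$\|g_0(u)-\Pi g_0(\Pi u)\|\le3\sqrt\delta\qquad\text{for }\|u\|\le1/4. \tag{3}$$

**Round B.** Let $\mathcal G$ be the class of ridge fields $\sum_{i\le k}b_ih_i(\langle b_i,u\rangle)$ on $V$ with $b_i\in V$. It contains $\bar g=\Pi g_0|_V$, with $b_i=\Pi a_i$. Measure $\bar g$ at $n$ independent Cauchy vectors in $V$. Choose $\hat g\in\mathcal G$ within $\eta$ of all the estimates.

Put $B=k/\eta$. Then $\mathbb P(\|X\|>B)\le\sqrt k/B\le\eta$. On the ball of radius $B$, the class $\mathcal G$ has a uniform $\eta$-net of size $\exp(Ck^4/\eta^2)$. To build it, approximate each $b_i$ within $\eta/(4kB)$ and each $h_i|_{[-B,B]}$ within $\eta/(2k)$.

For an element $g'$ of the net, consider the set

$$\{\|x\|\le B:\ \|g'(x)-\bar g(x)\|>3\eta\}.$$

Every such set of measure above $\eta$ contains a sample point, except with probability $\exp(Ck^4/\eta^2-n\eta)\le A^{-3}$. The set belonging to the element nearest to $\hat g$ contains no sample point. Hence $\mathbb P(\|\hat g(X)-\bar g(X)\|>4\eta)\le2\eta$.

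Lemma 3, applied to the $2k$ terms of $\hat g-\bar g$, gives $\|\hat g-\bar g\|\le\delta$ on the ball of radius $1/2$ in $V$. Let $\tilde g(u)$ be the estimate of $g(0)$ plus $\hat g(\Pi u)$. By (3),

$$\|\tilde g(u)-g(u)\|\le5\sqrt\delta\qquad\text{for }\|u\|\le1/4 .$$

**Round C.** One device runs $H$ steps of projected gradient descent on the ball of radius $1/4$, starting at $0$ with stepsize $\chi/\kappa$. In place of $\nabla f(u)$ it uses $\tilde g(u)$ plus $1/s$ times the oracle answer at $su$.

By Chebyshev's inequality and the choice of $s$, all $H$ noise terms are at most $\sqrt\delta$, except with probability $A^{-3}$. In that case

$$\|u_{t+1}-u_*\|\le\Big(1-\frac1\kappa\Big)\|u_t-u_*\|+\frac{6\chi\sqrt\delta}\kappa ,$$

so $\|u_H-u_*\|\le1/(4A)+6\chi\sqrt\delta\le7\chi\sqrt\delta$.

Return $z'=z+4ru_H$. We always have $\|z'-z\|\le r$. On the events above,

$$\|z'-x_*\|^2\le C\chi^2k^{3/2}A^{1-1/56}s_0^2\le A^{0.99}s_0^2 .$$

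The total failure probability is at most $2(n+1)A^{-4}+3A^{-3}\le A^{-2}$. ∎

### 5.4 Proof of Theorem 1

Set

$$q=\lceil\log_2(8WR)\rceil,\quad N=12qR,\quad p=\frac{Wq}{MH},\quad G^2=\frac{\sigma^2p}{65},\quad\lambda=2\mu N^2,\quad h=\frac G{\mu N},$$

$$\beta=\frac1{WN^3},\quad\eta=\frac1{4N^2},\quad\tau=\frac{\beta^2\eta}4,\quad d=N+\Big\lceil\frac{2WN^4}{\tau^2}\Big\rceil .$$

**The objective.** Take $v_1,\dots,v_n$ from Lemma 4. Let $u_1,\dots,u_N$ be a uniformly random orthonormal system in $\mathbb R^d$, and put $b_i=u_i-u_{i+1}$. Define

$$F(x)=\frac\mu2\|x\|^2-G\langle u_1,x\rangle+\sum_{i=1}^{N-1}\frac1n\sum_{j=1}^n\psi(\langle b_i+v_j,x\rangle).$$

There are fewer than $Nn\le(2WR)^C$ ridge terms. Their sum is smooth with constant $\lambda(4+N\eta^2)\le10\mu N^2\le\varepsilon L/2$. So $F$ is $\mu$-strongly convex and $L$-smooth, and it satisfies Assumption 3.

**The minimizer.** Let $F^\circ$ be the same function with every $v_j$ replaced by $0$. First replace $\psi(t)$ by $\lambda t^2/2$ in $F^\circ$. The minimizer $x^\circ=\sum_ix_iu_i$ of that quadratic satisfies

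$$\lambda(x_i-x_{i+1})=\mu\sum_{l>i}x_l,\qquad\mu\sum_lx_l=G .$$

By backward induction all $x_i$ have the same sign, so they are positive. Hence $0\le\lambda(x_i-x_{i+1})\le G$. This is the quadratic zone of $\psi$, so $x^\circ$ also minimizes $F^\circ$.

The $x_i$ are deterministic and have mean $h$, and $x_1-x_N\le NG/\lambda=h/2$. Thus $h/2\le x_i\le3h/2$.

Symmetry of the $v_j$ gives $0\le F(x)-F^\circ(x)\le N\lambda\eta^2\|x\|^2/2$. By strong convexity and $N\ge36$,

$$\|x_*-x^\circ\|^2\le\frac{N\lambda\eta^2}\mu\|x^\circ\|^2\le\frac{Nh^2}{128}. \tag{4}$$

Moreover,

$$Nh^2=\frac{W\sigma^2}{780\,\mu^2MT}. \tag{5}$$

In particular $\|x_*\|^2\le4Nh^2\le D^2$.

**The oracle.** Put $e_0=-Gu_1$, $e_N=0$, and $e_i(x)=\Phi(b_i,x)-\Phi(0,x)$ for $0<i<N$. Let $J(x)$ be the largest $i$ with $|\langle u_i,x\rangle|>\tau\|x\|$, or $0$ if there is none. By Lemma 4, $\|e_i\|\le4G$ for all $i$, and $\|e_i\|\le7G\sqrt\beta$ for $i>J$.

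The oracle returns

$$\mu x+(N-1)\Phi(0,x)+\frac{B_1}{p_1}\sum_{i<J}e_i+\frac{B_2}{p_2}e_J+\frac{B_3}{p_3}\sum_{i>J}e_i .$$

Here the $B_l$ are independent Bernoulli variables with means

$$p_1=\min\{1,N^2p\},\qquad p_2=\min\{1,p\},\qquad p_3=\frac1{8MT}.$$

The oracle is unbiased. Since $pMT=WN/12$, its variance is at most

$$\frac{32G^2}p+392N^2G^2\beta MT\le\frac{65G^2}p=\sigma^2 .$$

**What the algorithm learns.** Draw all Bernoulli variables in advance. Give every device a *level*, initially $0$. The level increases by one after each of the device's queries with $B_2=1$. At a communication, all levels are replaced by their maximum. Levels depend only on the Bernoulli variables.

The probability that some device gains $6q$ levels in some round is at most

$$MR\Big(\frac{eHp}{6q}\Big)^{6q}\le WR\,2^{-6q}\le\frac18 .$$

So the final level is at most $N/2$ with probability at least $7/8$.

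Define a *simulated run* with the same randomness. At level $j$, its oracle computes $J$ using only the indices $i\le j$, and it omits the $B_3$ term. Its answer depends on $u_1,\dots,u_j$, and on $u_{j+1}$ only if $B_2=1$. By induction, a simulated query at level $j$ depends on the orthonormal system only through $u_1,\dots,u_j$.

Given these vectors, each later $u_i$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the true and simulated values of $J$ differ at a given simulated query with probability at most $N/(\tau^2(d-N))$.

The real and simulated runs can separate in only two ways.

- Some $B_3$ equals 1. This has probability at most $1/8$.
- The two values of $J$ differ at a query with $B_1=1$ or $B_2=1$. The expected number of such queries is at most $2N^2pMT=WN^3/6$. By the choice of $d$, this event has probability at most $1/12$.

**The error.** Let $y=\sum_{i>N/2}x_iu_i$. Then $\langle x^\circ,y\rangle=\|y\|^2\ge Nh^2/8$. Given $u_1,\dots,u_{N/2}$, the vector $y$ is symmetric. So with probability at least $7/16$, the simulated output satisfies $\langle\hat x,y\rangle\le0$, and hence $\|\hat x-x^\circ\|\ge\|y\|$.

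The real output has the same property with probability at least $7/16-1/8-1/12>1/6$. By (4), it then satisfies $\|\hat x-x_*\|\ge3\|y\|/4$. Now (5) gives

$$\mathbb E\|\hat x-x_*\|^2\ge\frac{cW\sigma^2}{\mu^2MT}$$

on average over the orthonormal system, and therefore for some fixed system. ∎

### 5.5 Proof of Theorem 2

We always have $\omega\ge c$. To see this, take the quadratics $\mu(x\pm a)^2/2$ with Gaussian noise and $a=\sigma/(2\mu\sqrt{MT})$. The two transcripts have Kullback–Leibler divergence $1/2$, so Le Cam's two-point bound applies.

Put $N=R+1$ and $n_j=M^{4^{1-j}/2}$, so that $n_j=n_{j+1}^4$. We must show $\omega\ge cn_N$. By the previous paragraph we may assume $n_N\ge10^4$.

**The instance.** Work in dimension one. Set

$$\lambda=\frac{3\mu}2,\qquad p_j=\frac{n_j}{MH},\qquad w_j^2=\frac{\sigma^2p_j}{N\lambda^2},\qquad z_j=\sum_{i\le j}\theta_iw_i ,$$

where the $\theta_i$ are independent and uniform on $[-1,1]$. Let $\phi$ equal 1 on $[-2,2]$, vanish outside $[-5,5]$, and be linear in between. Define

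$$F'(x)=\lambda x+\sum_{j=1}^Ne_j(x),\qquad e_j(x)=-\lambda\theta_jw_j\,\phi\Big(\frac{x-z_{j-1}}{w_j}\Big).$$

We have $w_{j+1}/w_j=n_{j+1}^{-3/2}\le1/5$. So the support of $e_{j+1}$ lies in the central interval on which $e_j$ is constant. It follows that $\mu\le F''\le2\mu$ almost everywhere, that $x_*=z_N$, and that $|x_*|\le2w_1\le D$. Assumption 3 holds with $Q=\mu x^2/2$ and one link.

The oracle returns $\lambda x+\sum_jB_je_j(x)/p_j$, with independent $B_j\sim\mathrm{Bernoulli}(p_j)$. It is unbiased, and its variance is at most $\sum_j\lambda^2w_j^2/p_j=\sigma^2$.

**The coupling.** In round $r$ of a simulated run, omit all terms with $j>r$. The two runs can separate in round $r$ only at a query that lies within $5w_{r+1}$ of $z_r$ and has $B_j=1$ for some $j>r$. The expected number of queries in this round with such a $B_j$ is at most $2n_{r+1}$.

Consider one of these queries. Its device draws $B_r=1$ at some time in the round with probability at most $Hp_r\le M^{-1/2}\le n_{r+1}^{-3/2}$. If it does not, the simulated query does not depend on $\theta_r$. It then hits the interval with probability at most $5w_{r+1}/w_r$.

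So the runs separate with probability at most

$$\sum_{r=1}^R2n_{r+1}\cdot6n_{r+1}^{-3/2}\le\frac{24}{\sqrt{n_N}}\le\frac14 .$$

The simulated output does not depend on $\theta_N$. It therefore misses $z_N$ by at least $w_N/2$ with probability at least $1/2$. The real mean squared error is at least

$$\frac{w_N^2}{16}\ge\frac{c\,n_N\sigma^2}{\mu^2MT}.\qquad∎$$

### 5.6 Proof of Theorem 3

**The first round.** For a stepsize $\gamma\le1/L$, the mean squared error $v_t$ of SGD satisfies

$$v_{t+1}\le(1-\gamma\mu)v_t+\gamma^2\sigma^2 .$$

Each device starts at $0$ and takes $\lfloor H/2\rfloor$ steps with $\gamma=1/L$. By the condition on $H$, the error is then at most $2\sigma^2/(\mu L)$.

The device then restarts its counter and uses $\gamma_t=2/(\mu(t+2\kappa))$. Induction gives $v_t\le4\sigma^2/(\mu^2(t+2\kappa))$. The final mean squared error is at most $8Ms_0^2$.

Put $A_0=1152M$. If $R\le3$ or $A_0<(2k\chi)^{C_0}$, return the point of one device, which satisfies the theorem. Otherwise $M\ge3$, and Lemma 5 gives a point $z_0$ with

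$$\mathbb P\big(\|z_0-x_*\|^2>t^2A_0s_0^2\big)\le(2t)^{-M}\qquad\text{for }t\ge1 .$$

Integrating this tail,

$$\mathbb E\big[\|z_0-x_*\|^2;\ \|z_0-x_*\|^2>A_0s_0^2\big]\le3A_02^{-M}s_0^2\le Cs_0^2. \tag{6}$$

**The phases.** Apply Lemma 6 repeatedly, with $A_{j+1}=A_j^{0.99}$. Stop after $\lfloor(R-1)/3\rfloor$ phases, or earlier if $A_j<(2k\chi)^{C_0}$. Every executed phase has $A_{j+1}\le A_j/4$. So the total movement from $z_j$ onward is at most $2\sqrt{A_j}\,s_0$.

There are three cases.

- If $\|z_0-x_*\|^2>A_0s_0^2$, the final distance is at most $3\|z_0-x_*\|$. By (6), this case contributes at most $Cs_0^2$.
- If the first failure occurs in the phase starting at $z_j$, the final distance is at most $3\sqrt{A_j}\,s_0$. These events contribute at most $\sum_j9A_j^{-1}s_0^2\le Cs_0^2$.
- If nothing fails, the squared error is at most $\max\{(2k\chi)^{C_0},\,A_0^{0.99^{\lfloor(R-1)/3\rfloor}}\}\,s_0^2$.

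Adding the three contributions proves the theorem. ∎

### 5.7 Proofs of the corollaries

Corollary 1 follows from Theorem 1 with $W=M$ and from Theorem 3.

For Corollary 2, use Theorem 1 with $W=k^c$, and use $\omega\ge c$ when $k$ is bounded. For the upper bound, the power of $M$ in Theorem 3 is $O(1)$ once $R\ge C\ln\ln(16M)$.

The lower bound in Corollary 3 follows from Theorem 2 and from Theorem 1 with a constant $W>\omega_0/c$.

For the upper bound, $O(\ln\ln(16M))$ rounds of Algorithm 1 reach mean squared error $(2k\kappa)^Cs_0^2$. We then use the accelerated method of Ghadimi and Lan (2012). With gradient variance $\sigma_b^2$, and stepsizes depending only on $\mu$ and $L$, it satisfies

$$\mathbb EF(x_n)-F(x_*)\le C\Big(\frac{L\|x_0-x_*\|^2}{n^2}+\frac{\sigma_b^2}{\mu n}\Big).$$

With minibatches of size $MH$, a run of $n$ rounds therefore turns a mean squared error $v$ into at most $C(\kappa v/n^2+s_0^2/n)$. After $O(\ln(2k\kappa))$ restarts of length $C\sqrt\kappa$, the error is at most $Cs_0^2/\sqrt\kappa$. These stages use at most half of the rounds. One last run on the remaining rounds gives error $Cs_0^2/R$, which is $\omega\le C$. ∎
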